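# A short proof of the two adaptive rates in pointwise density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Butucea found the adaptive rates for estimating a density at a point over the Sobolev-type classes $W(\beta,p,L)$ and $M(\beta,p,L)$, when $\beta$ ranges over a set whose largest element tends to infinity. We give a short, self-contained proof of this theorem, for the same estimator and under the same assumptions. The upper bound follows from one exponential moment and one deterministic inequality. All the optimality statements follow from a single finite-sample inequality. The constants in these three inequalities do not depend on $\beta$.

Keywords: pointwise density estimation, adaptive rates, Lepski's method, Sobolev classes

## 1 Introduction

### 1.1 Adaptivity

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R$. The quantity to be estimated is $f(x_0)$, for a given point $x_0$. Fix $L>0$, $q>1$ and $1<p<\infty$. A prime on a Lebesgue exponent denotes its conjugate, and $\mathcal Ff(u)=\int f(y)e^{-iuy}\,dy$.

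The class $H_\beta$ consists of the densities with $|f|_\beta\le L$. The seminorm, and an index $s_\beta>0$ attached to it, depend on the setup.

* For $H_\beta=W(\beta,p,L)$, the regularity $\beta\ge1$ is an integer, and
$$|f|_\beta=\|f^{(\beta)}\|_p,\qquad s_\beta=\beta-1/p .$$
* For $H_\beta=M(\beta,p,L)$, we have $p\ge2$, the regularity $\beta>1/p'$ is real, and
$$|f|_\beta=\Big(\int|\mathcal Ff(u)|^p|u|^{p\beta}\,du\Big)^{1/p},\qquad s_\beta=\beta-1/p' .$$

Derivatives may be taken in the weak sense, and $f(x_0)$ refers to the continuous version of $f$. In both setups we put
$$\tilde\beta=s_\beta+\frac12,\qquad \nu_\beta=\frac{s_\beta}{2s_\beta+1}=\frac12-\frac1{4\tilde\beta}.$$
The **maximal risk** of an estimator $\hat f_n$ is
$$\mathcal R_\beta(\hat f_n)=\sup_{f\in H_\beta}\big(E_f|\hat f_n(x_0)-f(x_0)|^q\big)^{1/q}.$$

For known $\beta$, the optimal order of this risk is $\varphi_{n,\beta}=n^{-\nu_\beta}$. An estimator is **optimal rate adaptive** over a set $B$ if its risk is $O(\varphi_{n,\beta})$ uniformly in $\beta\in B$. Butucea [3, Theorems 2.3 and 2.4] showed that no such estimator exists on these scales, and determined the rate that takes the place of $\varphi_{n,\beta}$. We prove both results.

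### 1.2 Previous results

The rates $\varphi_{n,\beta}$ come from Donoho and Low [6]. The logarithmic cost of pointwise adaptation was discovered by Lepskii [11], to whom the selection rule used below is due. Brown and Low [2] derived this cost from a constrained risk inequality, which Duchi and Ruan [7] extended to general losses. On $\mathbb L_2$ Sobolev classes, exact constants were obtained by Tsybakov [14] for Gaussian white noise and by Butucea [4] for densities.

The upper bound in [3] uses interpolation inequalities, the inequalities of Rosenthal and Bernstein, an auxiliary truncation level, and estimates of the distribution of the selected regularity. The optimality proof uses a central limit theorem for the log-likelihood ratio, together with the known minimax lower bound.

Later work proceeds through oracle inequalities for other estimators. Rebelles [13] treats anisotropic classes of bounded smoothness by means of uniform bounds on empirical processes. Bertin and Klutchnikoff [1] obtain adaptive upper bounds on general domains at each fixed smoothness. The theorem of [3] requires in addition that the constants stay bounded as $\beta\to\infty$.

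The present proof needs none of the tools just listed. It rests on three observations.

1. The kernels of [3] are mixtures of sinc kernels. One bound on Fourier partial integrals therefore controls $\|f\|_\infty$ and all the biases, in both setups and uniformly in $\beta$.
2. The error of Lepski's estimator is bounded by the target rate plus the largest error that exceeds half of its own threshold. One exponential moment then suffices, including at the last point of the scale.
3. A mixture of two dilates of one band-limited density gives a lower bound for all pairs of classes and all sample sizes. It contains the minimax lower bound as a special case.

Several of the devices are borrowed. Sinc kernels in density estimation go back at least to Davis [5]; see also Glad, Hjort and Ushakov [8]. Dyadic frequency blocks and averages of partial integrals are classical in Fourier analysis. Deterministic analyses of selection rules appear in Mathé [12] and Goldenshluger and Lepski [9]. Our exponential moment is computed as in the first step of the usual proof of Bernstein's inequality. The Cauchy–Schwarz argument at the end of Section 4 is that of [2], in the square-root form of [7]. Every step is proved below.

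## 2 Results

The regularity belongs to $B_{N_n}=\{\beta_1<\dots<\beta_{N_n}\}$, a set of values allowed in the chosen setup. The first element $\beta_1$ is fixed. We write $\beta_N=\beta_{N_n}$ and $\Delta_n=\min_i(\beta_{i+1}-\beta_i)$, and we take $n\ge3$.

**Assumption (A)** The sequence $N_n$ is non-decreasing, and
$$\beta_N\to\infty,\qquad \limsup_{n\to\infty}\Delta_n<\infty,\qquad \frac{\Delta_n\log n}{\beta_N^2\log\log n}\to\infty. \tag{2.1}$$

In particular, $N_n\le1+\beta_N/\Delta_n=o(\log n)$.

We say that an estimator $\hat f_n$ **attains** a family of positive numbers $\rho_{n,\beta}$ if
$$\limsup_{n\to\infty}\ \max_{\beta\in B_{N_n}}\mathcal R_\beta(\hat f_n)/\rho_{n,\beta}<\infty .$$
The following criterion is the one used in [3] and [14].

**Definition 2.1** *A family $\psi_{n,\beta}$ is an **adaptive rate of convergence** if two conditions hold.*

1. *Some estimator attains it. Such an estimator is called **rate adaptive**.*
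2. *Whenever an estimator attains $\rho_{n,\beta}$, and $\rho_{n,\beta'}/\psi_{n,\beta'}\to0$ at some $\beta'\in B_{N_n}$, there is $\beta''\in B_{N_n}$ such that*
$$\frac{\rho_{n,\beta'}}{\psi_{n,\beta'}}\cdot\frac{\rho_{n,\beta''}}{\psi_{n,\beta''}}\to\infty. \tag{2.2}$$

Here $\beta'$ is a fixed regularity, while $\beta''$ may depend on $n$, as it does in [3]. We shall also cover bounded sequences $\beta'=\beta'_n$ and the endpoint $\beta'=\beta_N$. Remark 5.1 shows that arbitrary sequences $\beta'_n$ cannot be allowed.

Set $\ell_\beta=\log n$ for $\beta<\beta_N$ and $\ell_{\beta_N}=1$. The rate of [3] is
$$\psi_{n,\beta}=(\ell_\beta/n)^{\nu_\beta}. \tag{2.3}$$
It is non-increasing in $\beta$ and lies in $[n^{-1/2},1]$. From now on we usually omit the index $n$ from rates and bandwidths.

### 2.1 The adaptive procedure

For $\beta\in B_{N_n}$, define a kernel, a bandwidth and an estimator by
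$$\mathcal FK_\beta(u)=\frac1{1+|u|^{p\beta}},\qquad h_\beta=\Big(\frac{\ell_\beta}{n}\Big)^{1/(2\tilde\beta)},\qquad f_{n,\beta}(x_0)=\frac1{nh_\beta}\sum_{i=1}^nK_\beta\Big(\frac{X_i-x_0}{h_\beta}\Big).$$
These choices give
$$\psi_\beta=h_\beta^{s_\beta},\qquad nh_\beta\psi_\beta^2=\ell_\beta. \tag{2.4}$$
For a sufficiently large constant $a$, the estimator of [3] is $f_n^*(x_0)=f_{n,\hat\beta}(x_0)$, where
$$\hat\beta=\max\big\{\beta\in B_{N_n}:\ |f_{n,\beta}(x_0)-f_{n,\gamma}(x_0)|\le a\psi_\gamma\ \text{ for all }\gamma<\beta,\ \gamma\in B_{N_n}\big\}. \tag{2.5}$$

**Remark 2.2** In the setup $W$, these kernels are offered in [3] as an example of kernels of order $\beta$ with $\|K_\beta\|_2$ and $\int|K_\beta(y)||y|^{\beta-1/p}dy$ bounded uniformly in $\beta$. We do not use these conditions, and they describe no further estimators, since no family satisfies them as $\beta\to\infty$. Indeed, Taylor's formula would give $|\mathcal FK_\beta(u)-1|\le C|u|^{\beta-1/p}/(\beta-1)!\to0$ for each $u$. Fatou's lemma and Plancherel's formula would then force $\|K_\beta\|_2\to\infty$.

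### 2.2 Statement of results

Both theorems hold in both setups, under Assumption (A).

**Theorem 2.3** *If $B\subseteq B_{N_n}$ has at least two elements, which may depend on $n$, then no estimator is optimal rate adaptive over $B$.*

**Theorem 2.4** *The family (2.3) is the adaptive rate of convergence, and $f_n^*$ is rate adaptive. More precisely, the following statements hold.*

*(i) There is $a_0=a_0(p,q,L,\beta_1)$ such that $f_n^*$ attains $\psi$ for every constant $a\ge a_0$.*

*(ii) If an estimator attains $\rho$, then $\liminf_n\rho_{\beta_N}/\psi_{\beta_N}>0$.*

*(iii) Suppose that an estimator attains $\rho$, and that $\rho_{\beta'}/\psi_{\beta'}\to0$ for some $\beta'\in B_{N_n}$ that is fixed, or bounded in $n$. Then (2.2) holds for every $\beta''\in B_{N_n}$ with $\liminf_n(\beta''-\beta')>0$, and in particular for $\beta''=\beta_N$.*

Statement (i) is proved in Section 3. Section 4 gives the lower bound, from which (ii), (iii) and Theorem 2.3 are deduced in Section 5.

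## 3 Upper bounds

The constants $b$, $\kappa$ and $A$ below depend only on $p$, $L$ and $\beta_1$. The letter $C$ denotes constants that may also depend on $q$ and $a$.

### 3.1 Auxiliary results

The following elementary fact will be used twice. Let $m$ be a compactly supported function whose $\mathbb L_1$ norm and total variation on $\mathbb R$ are both at most $4$. The trivial bound and one integration by parts give $|\mathcal F^{-1}m(y)|\le\min(1,1/|y|)$. Hence
$$\|\mathcal F^{-1}m\|_r\le(2r')^{1/r}\le2r',\qquad 1<r<\infty. \tag{3.1}$$

For $T>0$, consider the Fourier partial integral
$$S_Tf(x)=\frac1{2\pi}\int_{-T}^T\mathcal Ff(u)e^{iux}\,du .$$

**Lemma 3.1** *There is a constant $b$ such that, for all $\gamma\le\beta$ in $B_{N_n}$, all $f\in H_\beta$ and all $T>0$,*
$$\|f\|_\infty\le b,\qquad \|f-S_Tf\|_\infty\le b\,T^{-s_\gamma}.$$

**Proof.** We first show that
$$\|S_{2T}f-S_Tf\|_\infty\le2pL\,T^{-s_\beta}. \tag{3.2}$$

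In the setup $M$, Hölder's inequality bounds the left side by $(2\pi)^{-1}LT^{-\beta}(2T)^{1/p'}$, which is enough.

In the setup $W$, let $G=\mathcal F^{-1}m$ with $m(u)=(iu)^{-\beta}I(1\le|u|\le2)$. By (3.1), $\|G\|_{p'}\le2p$. Since $G^{(\beta)}$ is the inverse transform of $I(1\le|u|\le2)$,
$$(S_{2T}f-S_Tf)(x)=T\int f(x-y)\,G^{(\beta)}(Ty)\,dy=T^{1-\beta}\int f^{(\beta)}(x-y)\,G(Ty)\,dy .$$
To justify the integration by parts, multiply $G(Ty)$ by a smooth cutoff $\chi(y/R)$ and let $R\to\infty$. The terms in which $\chi$ is differentiated are $O(1/R)$, because $f$ is integrable and $G$ and its derivatives are bounded. Hölder's inequality bounds the last expression by $T^{1-\beta}L\,T^{-1/p'}\|G\|_{p'}$. This proves (3.2).

By (3.2), $S_{2^kT}f$ converges uniformly as $k\to\infty$. It also converges to $f$ as a tempered distribution, so its limit is the continuous version of $f$. Summing the geometric series gives
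$$\|f-S_Tf\|_\infty\le b_0T^{-s_\beta},\qquad b_0=\frac{2pL}{1-2^{-s_{\beta_1}}}.$$
For $T\ge1$, the right side is at most $b_0T^{-s_\gamma}$.

Since $|\mathcal Ff|\le1$, we also have $\|S_Tf\|_\infty\le T/\pi$. Taking $T=1$ yields $\|f\|_\infty\le b_0+1/\pi$. For $T<1$ it follows that $\|f-S_Tf\|_\infty\le b_0+2/\pi$. Thus $b=b_0+1$ has the required properties. $\square$

Write $Z_\gamma=|f_{n,\gamma}(x_0)-f(x_0)|$ for the total error of a kernel estimator.

**Lemma 3.2** *There is a constant $A$ such that, for all $\gamma\le\beta$ in $B_{N_n}$ and all $f\in H_\beta$,*
$$E_f\exp(\ell_\gamma Z_\gamma/\psi_\gamma)\le2\exp(A\ell_\gamma).$$

**Proof.** We omit the index $\gamma$ from $K,h,s,\ell,\psi$. Let $U>0$ be an auxiliary random variable with $P(U\ge t)=1/(1+t^{p\gamma})$. In both setups $p\gamma\ge p\beta_1>1$, so $EU<\infty$. The kernel is real and even, and $\mathcal FK(hu)=P(|u|\le U/h)$. Fubini's theorem therefore gives
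$$E_ff_{n,\gamma}(x_0)=\frac1{2\pi}\int\mathcal FK(hu)\,\mathcal Ff(u)e^{iux_0}\,du=E\big[S_{U/h}f(x_0)\big].$$
Since $s<\gamma$, we have $P(U^{-s}>t)\le t^{-p\gamma/s}\le t^{-p}$ for $t\ge1$. Hence $EU^{-s}\le p'$, and Lemma 3.1 yields
$$|E_ff_{n,\gamma}(x_0)-f(x_0)|\le b\,h^sEU^{-s}\le bp'\psi. \tag{3.3}$$

Next, $\|K\|_\infty$ and $\|K\|_2^2$ are both at most $\kappa=(2\pi)^{-1}\int\min(1,|u|^{-p\beta_1})\,du$. Put $Y_i=\psi K((X_i-x_0)/h)$. By (2.4) and Lemma 3.1,
$$\frac\ell\psi f_{n,\gamma}(x_0)=\sum_{i=1}^nY_i,\qquad |Y_i|\le\kappa,\qquad nE_fY_1^2\le n\psi^2hb\kappa=b\kappa\ell .$$
The inequality $e^y\le1+y+e^\kappa y^2$ for $|y|\le\kappa$ gives $E_fe^{\pm Y_i}\le\exp(\pm E_fY_i+e^\kappa E_fY_i^2)$. By independence,
$$E_f\exp\Big(\pm\sum_{i=1}^n(Y_i-E_fY_i)\Big)\le\exp(b\kappa e^\kappa\ell).$$
Adding the bounds for the two signs and using (3.3), we obtain the lemma with $A=bp'+b\kappa e^\kappa$. $\square$

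**Lemma 3.3** *For every sample and every $\beta\in B_{N_n}$,*
$$Z_{\hat\beta}\le\tfrac32a\psi_\beta+D,\qquad\text{where }\ D=\max_{\gamma\le\beta}Z_\gamma\,I(Z_\gamma>a\psi_\gamma/2).$$

**Proof.** Every $\gamma\le\beta$ satisfies $Z_\gamma\le\max(a\psi_\gamma/2,D)$. If $\hat\beta\ge\beta$, then (2.5) gives $Z_{\hat\beta}\le a\psi_\beta+Z_\beta$, and the claim follows.

If $\hat\beta<\beta$, let $\alpha\le\beta$ be the successor of $\hat\beta$ in $B_{N_n}$. It fails the test in (2.5) against some $\gamma\le\hat\beta$. Since $\psi_\alpha\le\psi_\gamma$,
$$a\psi_\gamma<Z_\alpha+Z_\gamma\le2\max(a\psi_\gamma/2,D).$$
This forces $D>a\psi_\gamma/2\ge a\psi_{\hat\beta}/2$. Hence $Z_{\hat\beta}\le\max(a\psi_{\hat\beta}/2,D)=D$. $\square$

### 3.2 Proof of the upper bound

Let $a\ge a_0=2(A+q)$ and $f\in H_\beta$. For $x>a/2$ and $\ell\ge1$ we have $x^q\le Ce^{x-a/2}\le Ce^{\ell(x-a/2)}$. Apply this with $x=Z_\gamma/\psi_\gamma$ and $\ell=\ell_\gamma$. For $\gamma\le\beta$, Lemma 3.2 gives
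$$E_f\big[Z_\gamma^q\,I(Z_\gamma>a\psi_\gamma/2)\big]\le C\psi_\gamma^q\,e^{-(a/2-A)\ell_\gamma}\le C\big(\psi_\gamma e^{-\ell_\gamma}\big)^q .$$
We now use Lemma 3.3 and bound the maximum in $D^q$ by a sum:
$$\Big(\frac{\mathcal R_\beta(f_n^*)}{\psi_\beta}\Big)^q\le C+C\sum_{\gamma\le\beta}\Big(\frac{\psi_\gamma}{\psi_\beta}\,e^{-\ell_\gamma}\Big)^q. \tag{3.4}$$
The term $\gamma=\beta$ is at most $1$. In every other term, $e^{-\ell_\gamma}=1/n$ and $\psi_\gamma/\psi_\beta\le\sqrt n$. The sum is thus at most $1+N_nn^{-q/2}$, which is bounded because $N_n=o(\log n)$. This proves Theorem 2.4(i). $\square$

## 4 Lower bound

**Lemma 4.1** *There is $c=c(p,L)>0$ such that, for all $\gamma,\beta\in B_{N_n}$, all $0<\ell\le n$ and every estimator $\hat f_n$,*
$$\mathcal R_\gamma(\hat f_n)+e^{\ell}\,\mathcal R_\beta(\hat f_n)\ge c\,(\ell/n)^{\nu_\gamma}. \tag{4.1}$$

**Proof.** Consider the density with the Pólya-type characteristic function $(1-|u|)_+^2$, namely
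$$g(x)=\frac{2(x-\sin x)}{\pi x^3},\qquad g(0)=\frac1{3\pi}.$$
The function $(1+x^2)g(x)$ is continuous, positive, and tends to $2/\pi$ at infinity. So there is an absolute constant $Q$ such that $g(y)\le Qg(z)$ whenever $|y|\ge|z|$.

We have $|g|_\alpha\le2p'$ for every $\alpha\in B_{N_n}$. In the setup $M$ this is immediate. In the setup $W$ it is (3.1) for $m(u)=(iu)^\alpha(1-|u|)_+^2$, which on each half-line has constant argument and a unimodal modulus bounded by $1$. By scaling, the densities $g_t(x)=t^{-1}g((x-x_0)/t)$ satisfy
$$|g_t|_\alpha\le2p'\,t^{-s_\alpha-1}. \tag{4.2}$$

Write $s=s_\gamma$ and set
$$\sigma=\max(2,Q,4p'/L),\qquad h=(\ell/n)^{1/(2s+1)}\le1,\qquad \varepsilon=h^{s+1}/\sigma .$$
The two hypotheses are the densities
$$f_0=g_\sigma,\qquad f_1=(1-\varepsilon)g_\sigma+\varepsilon g_h .$$
By (4.2), $|f_0|_\alpha\le L/2$ for every $\alpha$, and $\varepsilon|g_h|_\gamma\le L/2$. Hence $f_0\in H_\beta$ and $f_1\in H_\gamma$. Their values at $x_0$ differ by
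$$d=f_1(x_0)-f_0(x_0)=\varepsilon g(0)\Big(\frac1h-\frac1\sigma\Big)\ge\frac{h^s}{6\pi\sigma}=\frac{(\ell/n)^{\nu_\gamma}}{6\pi\sigma}.$$
Since $g_h\le(Q\sigma/h)f_0$,
$$\int\frac{f_1^2}{f_0}=1-\varepsilon^2+\varepsilon^2\int\frac{g_h^2}{f_0}\le1+\frac{\varepsilon^2Q\sigma}h\le1+\frac\ell n .$$
The likelihood ratio $\Lambda=\prod_if_1(X_i)/f_0(X_i)$ therefore satisfies $E_{f_0}\Lambda^2\le e^\ell$.

Let $V_j=|\hat f_n(x_0)-f_j(x_0)|$ for $j=0,1$. Then $\sqrt d\le\sqrt{V_1}+\sqrt{V_0}$. Take expectations under $f_1$ and apply the Cauchy–Schwarz inequality:
$$\sqrt d\le E_{f_1}\sqrt{V_1}+E_{f_0}\big[\Lambda\sqrt{V_0}\big]\le(E_{f_1}V_1)^{1/2}+(e^\ell E_{f_0}V_0)^{1/2}.$$
As $q\ge1$, this gives $d\le2\mathcal R_\gamma(\hat f_n)+2e^\ell\mathcal R_\beta(\hat f_n)$. So (4.1) holds with $c=1/(12\pi\sigma)$. $\square$

## 5 Adaptive rate

**Proof of Theorem 2.3.** Let $\gamma<\beta$ belong to $B$. Suppose that some estimator has risks at most $C_0\varphi_\gamma$ on $H_\gamma$ and $C_0\varphi_\beta$ on $H_\beta$, for all large $n$. By (2.1),
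$$\frac{\varphi_\beta}{\varphi_\gamma}\le\exp\Big(-\frac{\Delta_n\log n}{4\tilde\beta_N^2}\Big)\to0 .$$
For fixed $\ell\ge1$ and large $n$, dividing (4.1) by $\varphi_\gamma$ gives
$$c\,\ell^{\nu_{\beta_1}}\le C_0\big(1+e^\ell\varphi_\beta/\varphi_\gamma\big).$$
Letting first $n\to\infty$ and then $\ell\to\infty$ yields a contradiction. $\square$

**Proof of Theorem 2.4(ii) and (iii).** Suppose that an estimator attains $\rho$. Fix $0<\delta\le1$ and apply (4.1) with $\ell=\delta\ell_\gamma$. There is $c_\delta>0$ such that, for large $n$,
$$\rho_\gamma+e^{\delta\ell_\gamma}\rho_\beta\ge2c_\delta\psi_\gamma\qquad\text{for all }\gamma,\beta\in B_{N_n}. \tag{5.1}$$
The choice $\gamma=\beta=\beta_N$, for which $\ell_\gamma=1$, proves (ii).

Now let $\beta'$ and $\beta''$ be as in (iii). Since $\beta'$ is bounded, we can fix $\delta$ so that $\nu_{\beta''}-\nu_{\beta'}\ge3\delta$ for large $n$. For large $n$ we also have $\ell_{\beta'}=\log n$ and $\rho_{\beta'}\le c_\delta\psi_{\beta'}$. Then (5.1) with $\gamma=\beta'$ gives
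$$\rho_\beta\ge c_\delta n^{-\delta}\psi_{\beta'}\qquad\text{for every }\beta\in B_{N_n}.$$
Using this at $\beta=\beta'$ and at $\beta=\beta''$, we conclude that
$$\frac{\rho_{\beta'}}{\psi_{\beta'}}\cdot\frac{\rho_{\beta''}}{\psi_{\beta''}}\ge c_\delta^2\,n^{-2\delta}\,\frac{\psi_{\beta'}}{\psi_{\beta''}}\ge c_\delta^2\,n^{-2\delta}\Big(\frac n{\log n}\Big)^{3\delta}\to\infty. \qquad\square$$

**Remark 5.1** Condition 2 of Definition 2.1 would be false for $\psi$ if $\beta'$ could be an arbitrary sequence. Take $\beta_j=j$ and $N_n=\lceil(\log n)^{1/3}\rceil$, which satisfy Assumption (A), and let $\beta'=N_n-1$. In (2.3) and in the procedure, replace $\ell_{\beta'}$ by $\ell'=\log n/(2\tilde\beta')$. Call the resulting rate $\rho$.

The proof of (3.4) used only that $\ell_\beta\in[1,n]$ is non-increasing in $\beta$, so it still applies for large $n$. The one new term of the sum is at most
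$$\big(\sqrt n\,\rho_{\beta'}e^{-\ell'}\big)^q\le\big(\sqrt{\ell'}\,e^{-\ell'/2}\big)^q\le1 .$$
Thus $\rho$ is attained. However, $\rho\le\psi$ everywhere and $\rho_{\beta'}/\psi_{\beta'}=(2\tilde\beta')^{-\nu_{\beta'}}\to0$, so no $\beta''$ satisfies (2.2). This agrees with the weakening of the logarithmic penalty near the top of a smoothness scale found by Lepski and Spokoiny [10].
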